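# The Error of Regularized Linear Inverse Problems with Non-Gaussian Measurements and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured signal $x_0\in\mathbb R^n$ is estimated by convex programming from $m$ noisy measurements $y=Ax_0+z$. We let $A$ have i.i.d. non-Gaussian entries, for example random signs, and assume nothing about $z$ beyond independence from $A$. We prove a min-max theorem that gives the limiting cost for every convex regularizer and every convex Lipschitz loss when $\log n=o(m)$. It needs no delocalization hypothesis and stays exact where Gaussian universality fails. For the lasso, the error turns out to depend on the shape of $z$. Writing $\delta$ for the Gaussian squared distance, the classical formula $\sqrt{\delta/(m-\delta)}$ for the constrained lasso can be too small by an unbounded factor, even with the $\ell_1$-norm and a sign matrix. Near the phase transition, the true worst case for every bounded symmetric ensemble is $\frac12\sqrt m/(\sqrt m-\sqrt\delta)$, the square of the Gaussian value.

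## I. INTRODUCTION

### A. Motivation

Let $f:\mathbb R^n\to\mathbb R$ be a convex function that favors the structure of $x_0$. Two standard estimates of $x_0$ from $y=Ax_0+z\in\mathbb R^m$ are the constrained lasso
$$\min_x\ \|y-Ax\|\quad\text{s.t.}\quad f(x)\le f(x_0)\tag{1}$$
and the square-root lasso
$$\min_x\ \|y-Ax\|+\frac{\lambda}{\sqrt m}f(x).\tag{2}$$

For Gaussian $A$, Thrampoulidis, Oymak and Hassibi [1] bound the normalized error $\|\hat x-x_0\|/\|z\|$ of (2) by about $2\sqrt\delta/(\sqrt m-\sqrt\delta)$. Their bound holds for every $f$ and every fixed $z$, and does not involve $n$. It looks loose beside the precise low-noise value $\sqrt{\delta/(m-\delta)}$ of [2], [3]. They ask what happens for other losses and other ensembles.

One might expect universality, that is, the same answer for every ensemble. But a Gaussian matrix treats all noise vectors alike only because it is rotation invariant. If $z$ is concentrated on few measurements, the corresponding rows of $A$ never average out. A theory for arbitrary noise must therefore retain part of the true ensemble.

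### B. Contribution

We identify that part. Theorem III.1 replaces Gordon's auxiliary problem by one in which the *means* of the primal and dual variables interact with the true matrix, and their *fluctuations* interact with Gaussian vectors. This addresses both questions of [1] for i.i.d. ensembles with convex concentration.

Theorem III.2 reduces the error of (1) and (2) to a scalar minimization, and Theorem III.3 extracts simple bounds and a condition for universality. Theorem III.4 solves sparse estimation with impulsive noise explicitly. It shows that the bounds for (1) and the condition are sharp. The results are asymptotic in $m$, and we give no rate.

### C. Related work

The Gaussian theory is developed in [2]–[4]. Universality theorems for the lasso include [5]–[8]. Oymak and Tropp [7] allow arbitrary convex sets, but locate the transition only to within $o(n)$. Han and Shen [8] compare general min-max problems for $m\asymp n$ under $\ell_\infty$ bounds on the variables. All of these conclude that the Gaussian answer persists.

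Non-universal behavior has also been observed. Oymak and Tropp [7] find it numerically for the $\ell_1$ loss. Non-Gaussian corrections for empirical risk minimization are studied in [9], [10]. DeVore, Petrova and Wojtaszczyk [11] noted that the quotient property of sign matrices differs from the Gaussian one on spiky vectors.

Our proof borrows from [7] the idea of isolating large coordinates and applying Lindeberg's method [12] to the rest. Writing a Gordon problem over random vectors is familiar from [13].

## II. PRELIMINARIES

### A. Model and convex geometry

The entries of $\sqrt mA$ are i.i.d. copies of a fixed variable $\xi$ with mean zero and variance one. We assume *convex concentration*: for some $B$, every convex 1-Lipschitz function $F$ of finitely many independent copies of $\xi$ satisfies
$$\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/B}.$$
Bounded laws and laws satisfying a log-Sobolev inequality qualify [14].

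Throughout, $m\to\infty$ and $\log n=o(m)$. All other data may vary with $m$. The vectors $g\in\mathbb R^m$ and $h\in\mathbb R^n$ have i.i.d. $\mathcal N(0,1/m)$ entries, and $A,g,h$ are independent.

The Gaussian squared distance of $\mathcal D\subset\mathbb R^n$ is $\delta(\mathcal D)=\mathbb E\operatorname{dist}^2(\sqrt mh,\mathcal D)$. Fix a constant $R\ge1$. A set $W\subset\mathbb R^n$ is *moderate* if
$$\sup_{w\in W}\|w\|\le R\qquad\text{and}\qquad\mathbb E\sup_{w\in W}|h^Tw|\le R.$$
In $\mathbb R^m$ we use $g$ instead of $h$, and there the first condition implies the second.

We write $Y\succeq Z$ if, for every $\epsilon>0$, there is $c>0$ such that $\mathbb P(Y<Z-\epsilon)\le e^{-cm}$ for large $m$. Constants and $o(1)$ terms may depend on $\xi$, $R$ and the sequence $n(m)$, but not on the sets or functions involved. Hence any $e^{o(m)}$ such relations hold simultaneously.

### B. Comparison and concentration results

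**Lemma II.1 (Gordon [15]).** *Let $G$ have i.i.d. $\mathcal N(0,1/m)$ entries, and let $w,u$ range over finite sets of radius at most $R$. For any function $\psi$,*
$$\mathbb E\min_w\max_u\{u^TGw+\psi(w,u)\}\ge\mathbb E\min_w\max_u\{\|w\|g^Tu-\|u\|h^Tw+\psi(w,u)\}-\frac{R^2}{\sqrt m}.$$

**Lemma II.2 (Talagrand [16]).** *A moderate set $W$ has nested partitions $\mathcal P_\ell$ with $|\mathcal P_\ell|\le2^{2^\ell}$ and*
$$\sup_{w\in W}\sum_{\ell\ge0}2^{\ell/2}\operatorname{diam}\mathcal P_\ell(w)\le C\sqrt m.$$
*Moreover, if $Z$ has independent centered entries of sub-Gaussian norm at most $\nu/\sqrt m$, then $\mathbb E\sup_W|Z^Tw|\le C\nu$.*

Conditioning on $A$ shows that a convex or concave $K$-Lipschitz function $F(A,g,h)$ obeys
$$\mathbb P(|F-\mathbb EF|>t)\le4e^{-cmt^2/K^2}.\tag{3}$$
For bounded $K$, the largest of $e^{o(m)}$ such deviations thus has mean $o(1)$. Applying Lemma II.2 and (3) to $\sup_W|u^TAw|$, with $u$ in a $\frac12$-net of the unit sphere, gives
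$$\mathbb P\Big(\sup_{w\in W}\|Aw\|>C\Big)\le e^{-m}\tag{4}$$
for moderate $W$.

## III. RESULT

Let $W\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be moderate Borel sets, carrying bounded Borel functions $\varphi$ and $\chi$. Consider
$$\Phi(W)=\inf_{w\in W}\sup_{u\in U}H(w,u),\qquad H(w,u)=u^TAw+\varphi(w)-\chi(u).$$
By (4) and convex duality, this form covers any convex Lipschitz loss of $Aw-z$.

A *strategy* $\mathbf w$ is a $W$-valued function of $(A,g,h)$ and an independent uniform variable. Strategies $\mathbf u$ take values in $U$. Put $\operatorname{sd}(\mathbf w)^2=\mathbb E\|\mathbf w-\mathbb E\mathbf w\|^2$, and define the deterministic quantities
$$\begin{aligned}\mathcal E(\mathbf w,\mathbf u)={}&\mathbb E\big[(A^T\mathbb E\mathbf u-\operatorname{sd}(\mathbf u)h)^T\mathbf w+\varphi(\mathbf w)\big]\\&+\mathbb E\big[(A\,\mathbb E\mathbf w+\operatorname{sd}(\mathbf w)g)^T\mathbf u-\chi(\mathbf u)\big],\\ \Psi(W)={}&\inf_{\mathbf w}\sup_{\mathbf u}\mathcal E(\mathbf w,\mathbf u).\end{aligned}$$

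**Theorem III.1 (Min-max theorem).** *Let $U$ be compact and convex, and let $\chi$ be convex and lower semicontinuous. Then $\Phi(W)\succeq\Psi(W)$. If $W$ and $\varphi$ have these properties too, then also $\Psi(W)\succeq\Phi(W)$.*

In the convex case, the minimizers therefore avoid any $S\subset W$ with $\Psi(S)\ge\Psi(W)+\epsilon$, except with exponentially small probability.

For the lasso, rescale so that $\|z\|=1$ and set $w=x-x_0$.

- For (1), let $\varphi$ be $0$ on the feasible set and $+\infty$ elsewhere, and let $\mathcal D=\operatorname{cone}(\partial f(x_0))$.
- For (2), let $\varphi(w)=\frac\lambda{\sqrt m}(f(x_0+w)-f(x_0))$ and $\mathcal D=\lambda\partial f(x_0)$.

Both programs minimize $\|Aw-z\|+\varphi(w)$. We assume
$$r:=\sqrt{\delta(\mathcal D)/m}\le r_0<1$$
for a fixed $r_0$. With $W_\alpha=\{w:\|w\|\le\alpha,\ \varphi(w)\le1\}$, define
$$V(\alpha)=\max_{\substack{q\in\mathbb R^m,\ \beta\ge0\\ \|q\|^2+\beta^2\le1}}\Big\{q^Tz+\alpha\beta-\mathbb E\max_{w\in W_\alpha}\big[(A^Tq+\beta h)^Tw-\varphi(w)\big]\Big\}.\tag{5}$$

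**Theorem III.2 (Error formula).** *For each $\epsilon>0$ there is $c>0$ such that, for large $m$, the following holds with probability at least $1-e^{-cm}$. The optimal cost is within $\epsilon$ of $\inf V$. For every solution $\hat x$, the error $\|\hat x-x_0\|$ is within $\epsilon$ of some $\alpha$ with $V(\alpha)\le\inf V+\epsilon$.*

Let $\kappa\ge1$ be a constant such that $\mathbb EF(\xi)\le\mathbb EF(\kappa\zeta)$ for all convex $F$, where $\zeta\sim\mathcal N(0,1)$. For random signs, $\kappa=\sqrt{\pi/2}$ works, by Jensen's inequality conditional on the sign of $\zeta$.

**Theorem III.3 (Simple bounds).**

*(a) Every solution of (1) satisfies*
$$\frac{\|\hat x-x_0\|}{\|z\|}\preceq\min\Big\{\frac{\kappa r}{1-r^2},\ \frac1{2(1-r)}\Big\}.\tag{6}$$

*(b) If $r':=\kappa\sqrt{\delta(\frac\lambda\kappa\partial f(x_0))/m}\le r_0$, every solution of (2) satisfies*
$$\frac{\|\hat x-x_0\|}{\|z\|}\preceq\frac{2r'}{1-r'^2}.$$

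*(c) If $\|z\|_\infty^2\log(2+n/m)=o(\|z\|^2)$, then $V$ differs from its Gaussian counterpart by $o(1)$, uniformly on bounded intervals.*

### A. Interpretation

The function $V$ is convex, because the inner maximum in (5) is concave in $\alpha$. If $V$ converges locally uniformly to a function with a unique minimizer, the error converges to that minimizer.

The inner maximum is a denoising problem with noise $A^Tq+\beta h$. Here $q$ plays the role of the mean of the normalized residual, and $\beta$ of the size of its fluctuation. For Gaussian $A$, only $\|q\|^2+\beta^2$ affects this noise. In general the shape of $q$ matters, and so does the shape of $z$.

### B. Application to sparse estimation and to the $\ell_1$ loss

*1) Sparse signals.* Let $\xi$ be bounded and symmetric, with rate function $\mathcal I(x)=\sup_t\{tx-\log\mathbb Ee^{t\xi}\}$. For $r\in(0,1)$ and $\gamma>0$, put
$$\mathcal K=\big\{(r\sqrt{\gamma/2}\,x,\ ry):\ \gamma\mathcal I(x)+y^2\le1\big\}.$$

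**Theorem III.4.** *Let $f=\|\cdot\|_1$ and let $x_0$ have $k$ nonzero entries, whose smallest magnitude divided by $\|z\|$ tends to infinity. Suppose that $k\to\infty$, $L=\log(n/k)\to\infty$ and $2kL/m\to r^2$. Let $z$ have $s$ nonzero entries, all equal, with $s/L\to\gamma$.*

*Then $\delta(\mathcal D)/m\to r^2$, and the solutions of (1) satisfy*
$$\frac{\|\hat x-x_0\|}{\|z\|}\longrightarrow\alpha_*=\frac{a_*}{a_*^2+(1-b_*)^2}$$
*in probability, where $(a_*,b_*)$ is the unique maximizer of $a/(1-b)$ over $\mathcal K$. Moreover:*

*(a) For every such $\xi$, a suitable $\gamma=\gamma(r)$ gives $\alpha_*\sim\frac1{2(1-r)}$ as $r\to1$.*

*(b) Let $\xi$ be a Gaussian clipped at $\pm T$ and normalized. For every $r$, a suitable $\gamma=\gamma(r,T)$ gives $\alpha_*\to r/(1-r^2)$ as $T\to\infty$, while $\kappa$ can be taken to tend to $1$.*

Thus both terms of (6) are attained in the limit, and $o(\cdot)$ cannot be replaced by $O(\cdot)$ in Theorem III.3(c). The extreme cases use small $\gamma$, so they require very large $n/k$.

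*2) The $\ell_1$ loss.* Figure 1.5 of [7] shows numerically that $\min_{\|w-e_1\|\le\varrho}\|Aw\|_1$ depends on the ensemble. For symmetric $\xi$ and $n/m\to\tau\in(0,\infty)$, its limit after division by $\sqrt m$ is
$$\min_{\substack{\alpha\ge0\\(1-p)^2+\alpha^2\le\varrho^2}}\ \max_{|\upsilon|\le1}\Big\{\mathbb E[(p\xi+\alpha\zeta)\upsilon]-\alpha\sqrt{\tau\,\mathbb E\upsilon^2}\Big\},$$
where $\upsilon$ ranges over odd functions of the independent pair $(\xi,\zeta)$.

To see this, apply Theorem III.1 with $U=[-1,1]^m/\sqrt m$. For the lower bound, given $\mathbf w$, put $p=\mathbb E\mathbf w_1$ and $\alpha=\operatorname{sd}(\mathbf w)$. Play $\mathbf u_i=\upsilon(\sqrt mA_{i1},\sqrt mg_i)/\sqrt m$ and use $\mathbb Eh^T\mathbf w\le\alpha\sqrt{n/m}$.

For the upper bound, play $\mathbf w=pe_1+\alpha h'/\|h'\|$, where $h'$ is $h$ with its first entry set to zero. Replace each $\mathbf u_i$ by the odd part of $\mathbb E[\mathbf u_i\mid A_{i1},g_i]$, and then average these functions over $i$. Neither step decreases $\mathcal E$.

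### C. Comparison to related work

For Gaussian $A$, the error in Theorem III.4 would be $r/\sqrt{1-r^2}$ for every $z$ [2], [3]. This grows like $(2(1-r))^{-1/2}$ at the transition. For any bounded symmetric ensemble, a fixed noise vector produces $(2(1-r))^{-1}$ instead. So the denominator $\sqrt m-\sqrt\delta$ that appears in [1], although loose for Gaussian matrices, has the correct order for (1) with these ensembles.

Theorem III.3(b) with $\kappa=1$ implies the asymptotic form of the bound in [1]. Compared with [5]–[8], Theorem III.1 allows $n$ to be as large as $e^{o(m)}$ and allows both optimizers to be localized.

## IV. PROOF OF THEOREM III.1

We first prove Gordon's inequality for $A$ on sets of vectors with small entries. We then allow a fixed pattern of large entries, and finally use convexity to remove the dependence on the pattern.

### A. Vectors with small entries

**Lemma IV.1.** *Let $W\subset\mathbb R^N$ be moderate, and let $M$ be a matrix with $N$ rows and i.i.d. entries $\xi/\sqrt m$. Suppose $\|v\|\le R$ and $\|v\|_\infty^2\log(2+N/m)\to0$. Then $Mv$ can be coupled with $h\sim\mathcal N(0,I_N/m)$ so that*
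$$\mathbb E\sup_{w\in W}|(Mv-\|v\|h)^Tw|\to0.$$

*Proof.* Fix $\epsilon<1/2$ and put $K=\lceil\epsilon^{-1}\log(2+N/m)\rceil$, so that $K\|v\|_\infty^2\to0$. Split $v$ into blocks with squared norms $\sigma_l^2\in[1/K,2/K]$, and a remainder of squared norm below $1/K$. By Lemma II.2, the remainder and its Gaussian counterpart contribute at most $C\sqrt\epsilon$.

We couple the rows independently. In one row, let $Y_l$ be the sum over block $l$, normalized to variance one. By the Berry–Esseen theorem, its quantile coupling with a standard normal $\zeta_l$ has $Y_l-\zeta_l\to0$ in probability. These differences are uniformly sub-Gaussian, so their sub-exponential norms are eventually below $\epsilon$. Bernstein's inequality for $D=\sum_l\sigma_l(Y_l-\zeta_l)$ gives
$$\mathbb P(|D|>C\epsilon t)\le2\exp(-\min\{t^2,t\sqrt K\}).$$

Split $D$ according to whether $|D|\le C\epsilon\sqrt K$, and center both parts. The first part has sub-Gaussian norm $O(\epsilon)$, so it contributes $O(\epsilon)$ by Lemma II.2. The second has variance $O(\epsilon^2e^{-K/2})$. By Cauchy–Schwarz it contributes $O(\epsilon\sqrt{e^{-K/2}N/m})=O(\epsilon)$. ∎

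**Lemma IV.2.** *Let $S\subset\mathbb R^n$ and $T\subset\mathbb R^m$ be moderate. Suppose that, uniformly over $w\in S$ and $u\in T$,*
$$\|w\|=\alpha+o(1),\quad\|u\|=\beta+o(1),\quad\sqrt m\|w\|_\infty\|u\|_\infty\to0,\quad\|u\|_\infty^2\log(2+n/m)\to0.$$
*For arbitrary bounded $\varphi$ and $\chi$, put*
$$v=\mathbb E\inf_S[\varphi(w)-\beta h^Tw]+\mathbb E\sup_T[\alpha g^Tu-\chi(u)].$$
*Then $\inf_S\sup_TH\succeq v\succeq\sup_T\inf_SH$.*

*Proof.* Fix a small $\epsilon>0$.

*Step 1: discretization.* For each $w\in S$, stop the partitions of Lemma II.2 at the first $\ell\ge\log_2m$ with
$$2^{\ell/2}\operatorname{diam}\mathcal P_\ell(w)\le\epsilon^2\sqrt m.$$
This takes at most $C/\epsilon^2$ steps. It partitions $S$ into at most $e^{C_\epsilon m}$ pieces $S_a$. Partition $T$ into at most $(C/\epsilon)^m$ pieces $T_b$ of diameter at most $\epsilon$. Pick $w_a\in S_a$ and $u_b\in T_b$, and set
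$$c_{ab}=\inf_{S_a}[u_b^TA(w-w_a)+\varphi(w)],\qquad d_a=\mathbb E\inf_{S_a}[\varphi(w)-\beta h^T(w-w_a)],\qquad\chi_b=\inf_{T_b}\chi.$$

Lemma IV.1 gives $\mathbb Ec_{ab}=d_a+o(1)$ uniformly. If $S_a$ has level $\ell$, then (3) gives
$$\mathbb P(|c_{ab}-\mathbb Ec_{ab}|>t\epsilon)\le4\exp(-ct^22^\ell/\epsilon^2).\tag{7}$$
At level $\ell$ there are at most $2^{2^\ell}(C/\epsilon)^m$ pairs, and $2^\ell\ge m$. Hence $\max_{a,b}|c_{ab}-d_a|\le2\epsilon$ with probability at least $1-e^{-m}$.

Write $x_{ab}=u_b^TAw_a+d_a-\chi_b$. Using also (4), with probability at least $1-2e^{-m}$,
$$\inf_S\sup_TH\ge\min_a\max_bx_{ab}-C\epsilon,\qquad\sup_T\inf_SH\le\max_b\min_ax_{ab}+C\epsilon.\tag{8}$$

*Step 2: replacing the entries.* Take $\theta=C_\epsilon'm$ so large that
$$F=-\frac1\theta\log\sum_a\Big(\sum_be^{\theta x_{ab}}\Big)^{-1}$$
is within $\epsilon$ of $\min_a\max_bx_{ab}$. The numbers $\pi_{ab}=\partial F/\partial x_{ab}$ form a probability vector.

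Fix $(i,j)$ and differentiate in $\sqrt mA_{ij}$. The derivative of $\theta x_{ab}$ is $y_{ab}=\theta u_{b,i}w_{a,j}/\sqrt m$, and by hypothesis $|y_{ab}|\le\eta$ for some $\eta\to0$. For $p\le3$, the $p$th derivative of $\theta F$ is a combination of moments and conditional moments of $y$ under $\pi$, of total degree $p$. By Hölder's inequality, it is at most $C\sum\pi_{ab}|y_{ab}|^p$ in absolute value.

For $|t|\le\theta$, the function $Z=e^{tF}$ therefore satisfies
$$|\partial^3Z|\le C\eta N_{ij},\qquad N_{ij}:=Z\sum_{a,b}\pi_{ab}y_{ab}^2,\qquad\sum_{i,j}N_{ij}\le\frac{R^4\theta^2}{m}Z.$$
Changing $\sqrt mA_{ij}$ by $x$ changes $N_{ij}$ by a factor of at most $e^{C\eta|x|}$.

Let $A_s$ take each entry independently from $A$ with probability $s$, and from the Gaussian matrix $G$ otherwise. Then $\frac d{ds}\mathbb EZ(A_s)$ is the sum over $(i,j)$ of the effect of exchanging that entry. Expand to second order around the value $0$ of the entry. The polynomial terms cancel, since the first two moments agree. The remainder is at most $C\eta\,\mathbb EN_{ij}(A_s)$, by the preceding ratio bound and the sub-Gaussian tails. Summing,
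$$\Big|\frac d{ds}\log\mathbb EZ(A_s)\Big|\le C\eta\theta^2/m=o(m).$$

Gaussian concentration now gives
$$\log\mathbb Ee^{t(F(A)-\mathbb EF(G))}\le\frac{t^2R^4}{2m}+o(m).$$
Taking $t=\pm\epsilon m/R^4$ shows that $|F(A)-\mathbb EF(G)|\le\epsilon$, except with exponentially small probability. The same argument applies to $\max_b\min_ax_{ab}$.

*Step 3: the Gaussian problem.* Put
$$v'=\mathbb E\min_a[d_a-\beta h^Tw_a]+\mathbb E\max_b[\alpha g^Tu_b-\chi_b].$$
With $G$ in place of $A$, Lemma II.1 gives $\mathbb E\min_a\max_bx_{ab}\ge v'-o(1)$. Applied to $-G^T$, it gives $\mathbb E\max_b\min_ax_{ab}\le v'+o(1)$.

The infima that define $d_a$ also obey (7), so their largest deviation from $d_a$ has mean $O(\epsilon)$. Since the pieces $T_b$ have diameter at most $\epsilon$, it follows that $|v-v'|\le C\epsilon$. Combining this with (8) and Step 2 proves the lemma. ∎

### B. A fixed pattern of large entries

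Let $\Lambda=m/\log(2n)\to\infty$. Use the threshold $\rho=\Lambda^{-0.4}$ in $\mathbb R^n$, and $\rho=\Lambda^{0.1}/\sqrt m$ in $\mathbb R^m$. In both spaces put $\rho'=\Lambda^{0.1}\rho$. We write $w_J$ for $w$ with its entries outside $J$ set to zero.

A *cell with data* $(J,p,\alpha)$ is a moderate set on which
$$\|w_J-p\|=o(1),\qquad\|w_{J^c}\|_\infty\le3\rho',\qquad\|w_{J^c}\|=\alpha+o(1),$$
where $p$ is supported on $J$ and $|J|\le R^2/\rho^2=o(m)$.

Every moderate set has a *standard partition* into cells. Classify $w$ by the set $J=\{j:|w_j|>\rho\}$, by the rounding $p$ of $w_J$ toward zero to multiples of $\rho/\Lambda$, and by $\lfloor\Lambda\|w_{J^c}\|\rfloor$. Each class has $\ell_\infty$-diameter at most $2\rho$.

With $d=\lceil R^2/\rho^2\rceil$, the integer vector $\Lambda p/\rho$ has $\ell_1$-norm at most $\Lambda d$. In dimension $N$ there are thus at most $(C\Lambda)^{d+1}\sum_{j\le d}\binom Nj$ classes. This is $e^{o(m)}$ in both spaces.

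**Lemma IV.3.** *For cells $S\subset W$ and $T\subset U$ with data $(J,p,\alpha)$ and $(I,q,\beta)$, put*
$$v(S,T)=\mathbb E\inf_S[(A^Tq-\beta h)^Tw+\varphi(w)]+\mathbb E\sup_T[(Ap+\alpha g)^Tu-\chi(u)].$$
*Then $\inf_S\sup_TH\succeq v(S,T)\succeq\sup_T\inf_SH$.*

*Proof.* Write $w'=w_{J^c}$ and $u'=u_{I^c}$. The set of vectors $w'$ is moderate, as is the unit ball of $\mathbb R^J$. By (4), outside an exponentially small event,
$$u^TAw=u'^TAw'+q^TAw'+u'^TAp+q^TAp+o(1)$$
uniformly. The term $q^TAp$ is negligible by (3).

Condition on the rows in $I$ and the columns in $J$. The first term is independent of them, and the next two can be absorbed into $\varphi$ and $\chi$. If several vectors share the same $w'$ or $u'$, take the infimum of the modified function over them. Lemma IV.2 then applies, because
$$\sqrt m\|w'\|_\infty\|u'\|_\infty\le9\Lambda^{-0.1},\qquad\|u'\|_\infty^2\log(2+n/m)\le C\Lambda^{-0.6}.$$

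The resulting value is the sum of a concave and a convex Lipschitz function of the conditioned entries, so it concentrates by (3). Finally, restoring $w_J$ and $u_I$ in its mean costs $O(\sqrt{|J|/m}+\sqrt{|I|/m})=o(1)$. ∎

### C. From patterns to means

By the standard partition, it suffices to prove $\Phi(S)\succeq\Psi(S)$ for a single cell $S\subset W$, since $\Psi(S)\ge\Psi(W)$. Let $S$ have data $(J,p,\alpha)$, and put $Y=Ap+\alpha g$. Define
$$\begin{aligned}P(\bar u,\beta)&=\mathbb E\inf_S[(A^T\bar u-\beta h)^Tw+\varphi(w)],\\Q(\bar u,\beta)&=\sup\{\mathbb E[Y^T\mathbf u-\chi(\mathbf u)]:\ \mathbb E\mathbf u=\bar u,\ \operatorname{sd}(\mathbf u)\le\beta\}.\end{aligned}$$
The function $Q$ is bounded and concave on $U\times[0,R]$.

*Step 1: $\Psi(S)\le\sup(P+Q)+o(1)$.* Let $\mathbf w$ take values in $S$. Then $\|\mathbb E\mathbf w_J-p\|=o(1)$, the entries of $\mathbb E\mathbf w_{J^c}$ are at most $3\rho'$, and
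$$\|\mathbb E\mathbf w_{J^c}\|^2+\operatorname{sd}(\mathbf w)^2=\alpha^2+o(1).$$
By Lemmas II.2 and IV.1, the vector $Y'=A\,\mathbb E\mathbf w+\operatorname{sd}(\mathbf w)g$ can be coupled with $Y$ so that $\mathbb E\sup_U|(Y'-Y)^Tu|=o(1)$. Any strategy $\mathbf u$ can be carried along this coupling without changing its law. Hence
$$\sup_{\mathbf u}\mathcal E(\mathbf w,\mathbf u)\le\sup_{U\times[0,R]}(\ell_{\mathbf w}+Q)+o(1),$$
where $\ell_{\mathbf w}(\bar u,\beta)=\mathbb E[(A^T\bar u-\beta h)^T\mathbf w+\varphi(\mathbf w)]$.

The affine functions $\ell_{\mathbf w}$ form a bounded convex family, since strategies can be mixed. Their pointwise infimum is $P$. The finite-dimensional minimax theorem gives the claim.

*Step 2: some cell $T\subset U$ has $v(S,T)\ge\sup(P+Q)-o(1)$.* Choose $(\bar u,\beta)$ and an admissible $\mathbf u$ that attain this supremum to within $o(1)$. For $T\subset U$, write $\Gamma(T)=\mathbb E\sup_T[Y^Tu-\chi(u)]$.

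Let $(U_t)$ be the standard partition of $U$, and let $\pi_t=\mathbb P(\mathbf u\in U_t)$. Form the Minkowski average $\bar U=\sum_t\pi_tU_t\subset U$. By (3), and then by convexity of $\chi$,
$$\mathbb E[Y^T\mathbf u-\chi(\mathbf u)]\le\sum_t\pi_t\Gamma(U_t)+o(1)\le\Gamma(\bar U)+o(1).\tag{9}$$

Each $U_t$ has $\ell_\infty$-diameter at most $2\rho$, so $\|u-\bar u\|_\infty\le2\rho$ on $\bar U$. Let $I=\{i:|\bar u_i|>\rho'\}$, and note that $\rho\sqrt{|I|}\le R\rho/\rho'\to0$. On $\bar U$ we therefore have
$$\|u_I-\bar u_I\|=o(1),\qquad\|u_{I^c}\|_\infty\le3\rho'.$$
On each $U_t$, both $\|u\|$ and $u_I$ are constant up to $o(1)$, and hence so is $\|u_{I^c}\|$. Thus, on $\bar U$,
$$\|u_{I^c}\|\le\mathbb E\|\mathbf u_{I^c}\|+o(1)\le\beta'+o(1),\qquad\beta'^2:=\|\bar u_{I^c}\|^2+\beta^2.$$

Slice $\bar U$ into $O(\Lambda)$ cells according to $\|u_{I^c}\|$. By (3), one slice $T$ has $\Gamma(T)\ge\Gamma(\bar U)-o(1)$. Its data are $(I,\bar u_I,\beta'')$ with $\beta''\le\beta'$. Jensen's inequality and Lemma IV.1 give
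$$P(\bar u_I,\beta'')\ge P(\bar u_I,\beta')=P(\bar u,\beta)+o(1).$$
Since $v(S,T)=P(\bar u_I,\beta'')+\Gamma(T)$, the claim follows from (9).

*Conclusion.* Lemma IV.3 and the two steps give
$$\Phi(S)\ge\inf_S\sup_TH\succeq v(S,T)\ge\Psi(S)-o(1).$$

Now suppose that $W$ and $\varphi$ are convex as well. Then $\Phi(W)=\sup_U\inf_WH$. Steps 1 and 2 are unchanged when the two spaces are exchanged and $A$ is replaced by $-A^T$. The second half of Lemma IV.3 then yields
$$\Phi(W)\preceq\sup_{\mathbf u}\inf_{\mathbf w}\mathcal E\le\Psi(W).\qquad∎$$

## V. PROOFS OF THE ERROR RESULTS

### A. Proof of Theorem III.2

Since $\varphi(w)\ge s^Tw/\sqrt m$ for all $s\in\mathcal D$, every $Y\in\mathbb R^n$ satisfies
$$Y^Tw-\varphi(w)\le\|w\|\operatorname{dist}(\sqrt mY,\mathcal D)/\sqrt m.\tag{10}$$
Taking $(q,\beta)=(0,1)$ in (5) gives $V(\alpha)\ge(1-r)\alpha$, while $V(0)=1$. Put $R_0=3/(1-r_0)$. By (10), the set $W_{R_0}$ is moderate with $R=2R_0+2$.

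Apply Theorem III.1 with $U$ the unit ball and $\chi(u)=u^Tz$. Define
$$\mathcal J_\alpha(\mathbf w)=\sqrt{\|z-\mathbb EA\mathbf w\|^2+(\alpha-\mathbb Eh^T\mathbf w)_+^2}+\mathbb E\varphi(\mathbf w).$$
The triples $(\mathbb EA\mathbf w,\mathbb Eh^T\mathbf w,\mathbb E\varphi(\mathbf w))$ form a convex set, so the minimax theorem turns (5) into
$$V(\alpha)=\inf_{\mathbf w\in W_\alpha}\mathcal J_\alpha(\mathbf w).\tag{11}$$

We claim that, with $\varrho^2=\mathbb E\|\mathbf w\|^2$,
$$\sup_{\mathbf u}\mathcal E(\mathbf w,\mathbf u)=\mathcal J_\varrho(\mathbf w)+o(1).\tag{12}$$
The case $\varrho=0$ is immediate. Otherwise, $Y=A\,\mathbb E\mathbf w+\operatorname{sd}(\mathbf w)g$ is centered with $\mathbb E\|Y\|^2=\varrho^2$. So $\mathbb EY^T\mathbf u\le\varrho\operatorname{sd}(\mathbf u)$. Together with $\|\mathbb E\mathbf u\|^2+\operatorname{sd}(\mathbf u)^2\le1$, this gives the upper bound.

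For the lower bound, given $\|\bar u\|^2+\beta^2\le1$ with $\beta\ge0$, let $\mathbf u$ be the projection of $\bar u+\beta Y/\varrho$ onto $U$. The entries of $Y/\varrho$ are i.i.d. with variance $1/m$ and fourth moment $O(m^{-2})$. The projection therefore moves the vector by $o(1)$ in $L^2$. Since $\|\mathbb EA\mathbf w\|$ and $|\mathbb Eh^T\mathbf w|$ are bounded by Lemma II.2, (12) follows.

By (11) and (12), $\Phi(W_{R_0})\preceq\inf V$. For a small $\nu>0$, cover $W_{R_0}$ by finitely many shells
$$S_\alpha=\{w\in W_\alpha:\|w\|\ge\alpha-\nu\}.$$
On each nonempty shell, the same two identities give $\Phi(S_\alpha)\succeq V(\alpha)-\nu$. This proves both assertions for the program restricted to $W_{R_0}$.

The constraint $\varphi\le1$ excludes no minimizer, since $w=0$ has cost $1$. Also, $V(\alpha)\ge(1-r_0)\alpha$ places all restricted minimizers strictly inside the ball of radius $R_0$. By convexity, they are exactly the unrestricted minimizers. ∎

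### B. Proof of Theorem III.3

Replacing the entries of $A$ one at a time shows that, for convex $F$,
$$\mathbb EF(A^Tq+\beta h)\le\mathbb EF\big(\sqrt{\kappa^2\|q\|^2+\beta^2}\,h\big).\tag{13}$$
For (a) and (b), it suffices by Theorem III.2 to bound any $\alpha>0$ with $V(\alpha)\le\inf V+\epsilon$.

(a) Choose $\mathbf w$ within $\epsilon$ of the infimum in (11). Put $v=\mathbb EA\mathbf w/\alpha$, $a=\|v\|$ and $b=\mathbb Eh^T\mathbf w/\alpha$. By (10) and (13), $q^Tv+\beta b\le r\sqrt{\kappa^2\|q\|^2+\beta^2}$ for all $q$ and all real $\beta$. Equivalently,
$$a^2/\kappa^2+b^2\le r^2.$$

For $0\le t\le\alpha$, the strategy $t\mathbf w/\alpha$ shows that
$$V(t)^2\le\|z-tv\|^2+t^2(1-b)^2.$$
So $\alpha$ minimizes this quadratic on $[0,\alpha]$ to within $O(\epsilon)$. Its leading coefficient is at least $(1-r_0)^2$, and hence
$$\alpha\le\frac a{a^2+(1-b)^2}+O(\sqrt\epsilon).$$

The fraction is at most $1/(2(1-b))\le1/(2(1-r))$. For the other bound, put $a'=a/\kappa$ and $c=(1-r^2)/(2r)$. The disc of radius $c$ around $(c,1)$ is externally tangent to the disc of radius $r$ around the origin, which contains $(a',b)$. Thus $a'^2+(1-b)^2\ge2ca'$, and the fraction is at most $\kappa/(2c)$.

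(b) Take $(q,\beta)=(z,\alpha)/\sqrt{1+\alpha^2}$ in (5). By (10), (13) and Jensen's inequality,
$$1+\epsilon\ge V(\alpha)\ge\sqrt{1+\alpha^2}-r'\alpha.$$
Hence $\alpha\le2r'/(1-r'^2)+O(\sqrt\epsilon)$.

(c) Choose $\eta$ with $\|z\|_\infty/\eta\to0$ and $\eta^2\log(2+n/m)\to0$. Delete the entries of $q$ that exceed $\eta$ in magnitude. This changes $q^Tz$ by at most $\|z\|_\infty/\eta$, and by Jensen's inequality it does not increase the expectation in (5). For both ensembles we may therefore assume $\|q\|_\infty\le\eta$, and Lemma IV.1 applies. ∎

### C. Proof of Theorem III.4

We have $\delta(\mathcal D)\le2kL+O(k)$ [17], so Theorem III.2 applies. Within the ball of radius $R_0$, the feasible set eventually coincides with the descent cone. The expectation in (5) is then
$$\alpha\,\mathbb E\operatorname{dist}(A^Tq+\beta h,\mathcal D).$$
By Jensen's inequality, we may set $q$ to zero off the support of $z$. By concavity and permutation symmetry, we may then take $q=tz$.

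The entries $Y_j$ of $Y=\sqrt m(tA^Tz+\beta h)$ are i.i.d., symmetric and uniformly sub-Gaussian. With $S$ the support of $x_0$,
$$\operatorname{dist}^2(Y,\mathcal D)=\min_{\tau\ge0}\Big\{\sum_{j\in S}(Y_j-\tau\operatorname{sign}x_{0,j})^2+\sum_{j\notin S}(|Y_j|-\tau)_+^2\Big\}.$$

By Cramér's theorem, the pair $(s^{-1}\sum_{i\le s}\xi_i,\ \zeta/\sqrt{2L})$ satisfies a large deviation principle at speed $L$, with the good convex rate function $\gamma\mathcal I(x)+y^2$. Put $\theta=r^{-1}\max_{\mathcal K}(ta+\beta b)$. For each $\epsilon>0$ there is then $c>0$ such that, eventually,
$$\mathbb P\big(|Y_j|>(\theta+\epsilon)\sqrt{2L}\big)\le e^{-(1+c)L},\qquad\mathbb P\big(|Y_j|>(\theta-\epsilon)\sqrt{2L}\big)\ge e^{-(1-c)L}.$$

For $\tau=(\theta+\epsilon)\sqrt{2L}$, Hölder's inequality shows that the second sum has mean $o(k)$. The first has mean at most $k(1+\tau^2)$.

Conversely, with high probability at least $ke^{cL}/2$ entries outside $S$ exceed $(\theta-\epsilon)\sqrt{2L}$ in magnitude. Any $\tau\le(\theta-2\epsilon)\sqrt{2L}$ then costs far more than $kL$. For larger $\tau$, the square root of the first sum is at least $\tau\sqrt k-\|Y_S\|$, and $\mathbb E\|Y_S\|\le\sqrt k$. Therefore
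$$\mathbb E\operatorname{dist}(tA^Tz+\beta h,\mathcal D)\to\max_{\mathcal K}(ta+\beta b).$$
The convergence is locally uniform in $(t,\beta)$, by convexity. The case $(t,\beta)=(0,1)$, with the upper bound on $\delta(\mathcal D)$, gives $\delta(\mathcal D)/m\to r^2$.

By the minimax theorem, uniformly on $[0,R_0]$,
$$V(\alpha)\to\min_{(a,b)\in\mathcal K}\sqrt{(1-\alpha a)^2+\alpha^2(1-b)^2}.$$
For fixed $(a,b)$ with $a>0$, the best $\alpha$ is $a/(a^2+(1-b)^2)$. The resulting value decreases with $a/(1-b)$.

Two distinct maximizers of this ratio would differ in both coordinates. Their midpoint would be interior to $\mathcal K$, because $y^2$ is strictly convex and $\mathcal I$ is continuous inside its domain. This is impossible. So the limit of $V$ has the unique minimizer $\alpha_*$, and Theorem III.2 gives the convergence of the error.

(a) Let $x_+$ be the essential supremum of $\xi$, and take $\gamma=2(1-r)^2/x_+^2$. On $\mathcal K$ we have $a\le1-r\le1-b$. For each fixed $x\in(0,x_+)$, the value $\mathcal I(x)$ is finite. So for $r$ near $1$, $\mathcal K$ contains a point with
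$$a=r(1-r)x/x_+,\qquad1-b=1-r+O((1-r)^2).$$
Thus $a_*/(1-b_*)\to1$, which forces $a_*\sim1-b_*\sim1-r$.

(b) Let $\sigma_T\to1$ be the standard deviation of the clipped variable before normalization. Clipping decreases the mean of every convex function of a symmetric variable, so $\kappa=1/\sigma_T$ works. In particular, $\mathcal I(x)\ge\sigma_T^2x^2/2$. Also, $\mathcal I=\infty$ beyond $T/\sigma_T$, while for $0\le x\le T$,
$$\mathcal I(x)\le-\log\mathbb P(\xi\ge x)\le x^2/2+O(\log T).$$

Take $a_0=r(1-r^2)/(1+r^2)$ and $\gamma=2a_0^2/(rT)^2$. Then $\mathcal K$ converges to
$$\{(a,b):a^2+b^2\le r^2,\ |a|\le a_0\}.$$
Along the upper arc, $a/(1-b)$ increases until $a=r\sqrt{1-r^2}$, which exceeds $a_0$. The maximizer thus converges to the corner $(a_0,\,2r^2/(1+r^2))$. There $a/(a^2+(1-b)^2)=r/(1-r^2)$. ∎

## VI. FUTURE DIRECTIONS

Three questions remain open: (a) a non-asymptotic version of Theorem III.1 with usable constants; (b) the exact worst-case error of a fixed ensemble at every ratio $m/\delta$, where we prove (6) sharp only in the two limits of Theorem III.4; (c) the corresponding theory for heavy-tailed entries and for rows with dependent entries.
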